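# Quasi-Convexity of Tight Moment Bounds, with Applications to Robust Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies portfolio selection when only the means and covariances of the returns are known. Under a budget constraint, Chen, He and Zhang solved the robust model for the *lower partial moments* (LPM) of orders 0, 1 and 2 in a single stage, and for order 2 in multiple stages. We solve it in closed form for every real order in $[0,2]$ and every number of stages. More generally, under semicontinuity and growth conditions on the disutility, the multi-stage model reduces to a single-stage one whenever the tight moment bound is quasi-convex in the mean and standard deviation. For a class of smooth S-shaped value functions, we give a curvature inequality that is necessary and sufficient for this quasi-convexity. If large losses dominate large gains, the inequality is also necessary and sufficient for the reduction to hold in all markets. Every power S-shaped value function violates it, which disproves a conjecture of Chen, He and Zhang. For power functions with rational parameters, the single-stage robust model over a polytope is in fact NP-hard when the accuracy is given in binary.

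**Keywords:** Portfolio selection, adjustable robust optimization, lower partial moment, S-shaped function, quasi-convexity.

## 1 Introduction

An investor can estimate means and covariances more reliably than an entire distribution. A cautious response is to judge each portfolio by its worst expected disutility over all distributions with those moments. This depends on the portfolio only through its mean $s$ and standard deviation $t$ (Popescu [15]), and we denote it by $F(s,t)$.

Chen, He and Zhang [3] studied this model for the lower partial moment $\mathsf E[(r-\eta)_+^m]$ of the wealth $\eta$. Their Theorem 2.5 gives the optimal single-stage portfolios for $m=0,1,2$. Their Theorem 3.1 solves the multi-stage model for $m=2$, and they leave its extension to other risk measures open. They also considered the value function of Tversky and Kahneman [16],

$$v(x)=\begin{cases}x^\alpha,&x\ge 0,\\-\lambda(-x)^\beta,&x<0,\end{cases}\qquad 0<\alpha\le\beta<1,\quad \lambda\ge1. \tag{1.1}$$

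They conjectured that its worst-case expectation is quasi-concave along the efficient frontier of every convex set of portfolios, which would justify solving the robust model by a line search.

Much more is now known in a single stage. Li [8] found closed forms for law invariant coherent risk measures, and Cai, Li and Mao [2] treated distorted expectations. Cai, Jiao and Mao [1] added symmetry and sign information to the case $m=2$. Li, Peng, Shao and Teo [9] derived optimality conditions for general distorted utilities. Quasi-concavity of the bound is a hypothesis of Popescu's algorithm [15], and she verified it for several classes of utilities.

In multiple stages, Li and Ng [7] solved the mean-variance model. Liu, Chen and Hui [10] found explicit robust policies when risk is measured period by period. Recent optimality theorems for affine policies in distributionally robust control concern quadratic costs [13] or affine rewards [12]. None of these results covers a terminal LPM of order $m<2$.

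We show that both questions left in [3] are governed by the quasi-convexity of $F$. Section 2 collects the univariate facts. In Section 3 we prove that quasi-convexity reduces the budget-constrained multi-stage model to a single stage, for disutilities satisfying Assumption 2.2. We then obtain explicit solutions for all $m\in[0,2]$, including the nonconvex orders $m<1$. In Section 4 we characterize quasi-convexity for regular S-shaped value functions, and prove that it is necessary for the reduction when large losses dominate large gains. That section also contains the disproof of the conjecture and the hardness result. The two longer proofs are in the appendices.

## 2 Tight Bounds and Their Quasi-Convexity

### 2.1 General Disutility Functions

Let $\mathcal M=\{\nu\in\Re^2\mid \nu_2\ge\nu_1^2\}$. For a function $h$ on $\Re$ and $\nu\in\mathcal M$, put

$$\hat h(\nu)=\sup\{\mathsf E[h(\eta)]\mid \mathsf E[\eta]=\nu_1,\ \mathsf E[\eta^2]=\nu_2\}.$$

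If $q$ is quadratic, then $\hat q$ is affine. Call a real-valued $h$ *moderate* if it is upper semicontinuous, $h(x)=o(x^2)$ as $|x|\to\infty$, and $h(x)\ge-C(1+|x|)$. Here and below, $C$ denotes a constant. Let $\mathcal Q(h)$ be the set of quadratics

$$q(x)=A(x-z)^2+B,\qquad A>0,$$

with $q\ge h$. We call $z$ the *vertex* of $q$. The next lemma is a form of classical moment duality; see [5].

**Lemma 2.1.** *Let $h$ be moderate.*

*(a) The function $\hat h$ is finite, concave and nondecreasing in $\nu_2$. Moreover, $\hat h(\nu)\ge h(\nu_1)$ and $\hat h=\inf_{q\in\mathcal Q(h)}\hat q$.*

*(b) For $q\in\mathcal Q(h)$, the set $\{\hat h=\hat q\}$ is the convex hull of the compact set $\{(x,x^2)\mid h(x)=q(x)\}$.*

*Proof.* (a) Finiteness follows from the growth bounds, and concavity from mixing distributions. Place mass $1-\epsilon$ at $s$ and mass $\epsilon/2$ at each of $s\pm t/\sqrt\epsilon$. Letting $\epsilon\to0$ gives $\hat h(s,s^2+t^2)\ge h(s)$. Monotonicity follows because a concave function that is bounded below on a ray is nondecreasing along it.

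At an interior point of $\mathcal M$, a supporting affine function of $\hat h$ gives a quadratic majorant of $h$ with nonnegative leading coefficient. Adding $\epsilon x^2$ puts it in $\mathcal Q(h)$. At a boundary point $(s,s^2)$, use $h(s)+\epsilon+A(x-s)^2$ with $A$ large.

(b) Equality clearly holds on the convex hull. Conversely, let $\eta_j$ have moments $\nu$, with $\mathsf E[(q-h)(\eta_j)]\to0$. Since $q-h\ge Ax^2/2$ outside some interval $[-N,N]$, we have $\mathsf E[\eta_j^2\mathbf 1_{\{|\eta_j|>N\}}]\to0$. A subsequence therefore converges in distribution, together with both moments. As $q-h$ is nonnegative and lower semicontinuous, the limit is supported on $\{q=h\}$. □

**Assumption 2.2.** *The disutility $\ell$ is moderate. In addition, either $\ell$ is bounded below, or $|\ell(x)-\ell(y)|\le C(1+|x-y|)$ for all $x,y$.*

Writing $\eta\sim(0,1)$ for mean 0 and variance 1, we define

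$$F(s,t)=\sup_{\eta\sim(0,1)}\mathsf E[\ell(s+t\eta)]=\hat\ell(s,s^2+t^2).$$

By Lemma 2.1, $F$ is upper semicontinuous, even in $t$, and nondecreasing in $|t|$. Hence $F(s,t)\downarrow F(s,0)$ as $t\downarrow0$, and $F$ is quasi-convex on $\Re^2$ if and only if it is so on $\{t>0\}$. If $\ell$ is convex, then so is $F$.

### 2.2 The Lower Partial Moments

Let $\ell_m(x)=(r-x)_+^m$ for $m>0$, and $\ell_0(x)=\mathbf 1_{\{x\le r\}}$. Put $\kappa_m=(m/2)^m(1-m/2)^{2-m}$, with $\kappa_0=1$. The following bound comes from the usual two-point argument.

**Proposition 2.3.** *For $\ell=\ell_m$ with $0\le m<2$, the function $F$ is quasi-convex, and*

$$F(s,t)=\inf_{z>r}\ \kappa_m(z-r)^{m-2}\left[(z-s)^2+t^2\right]. \tag{2.1}$$

*Proof.* It suffices to take $t>0$. For $m=0$, both sides equal Cantelli's tight bound $t^2/(t^2+(s-r)_+^2)$. Its nontrivial sublevel sets are wedges, so it is quasi-convex.

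Let $0<m<2$. By the weighted arithmetic-geometric mean inequality, $\kappa_m(z-r)^{m-2}(z-x)^2\ge\ell_m(x)$. Equality holds at $x=z$ and at $x_z=r-m(z-r)/(2-m)$. The product $(s-x_z)(z-s)$ is nonpositive at $z=r$ and tends to infinity with $z$, so it equals $t^2$ for some $z>r$. The distribution on $\{x_z,z\}$ with mean $s$ then has variance $t^2$, which proves (2.1).

This distribution has mass $t^2/(t^2+(s-x_z)^2)$ at $x_z$. Together with the tightness of Cantelli's bound, this gives

$$F(s,t)=\sup_{x\le r}\ \ell_m(x)\,\frac{t^2}{t^2+(s-x)_+^2},$$

a supremum of quasi-convex functions. □

## 3 Multi-Stage Portfolio Selection with Quasi-Convex Bounds

### 3.1 Reduction to a Single Stage

At stage $k=1,\dots,K$, the gross return vector $\xi_k$ has mean $\mu_k$ and covariance $\Gamma_k$, conditionally on the past. The adjustable robust model of [3], with a general terminal disutility, is

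$$V_{K+1}=\ell,\qquad V_k(w)=\inf_{e^{\rm T}y=w}\ \sup_{\xi_k\sim(\mu_k,\Gamma_k)}\mathsf E[V_{k+1}(y^{\rm T}\xi_k)], \tag{3.1}$$

where $e$ is the all-ones vector. Assume $M_k=\Gamma_k+\mu_k\mu_k^{\rm T}\succ0$, and denote

$$a_k=\frac1{e^{\rm T}M_k^{-1}e},\quad g_k=a_kM_k^{-1}e,\quad b_k=\mu_k^{\rm T}g_k,\quad d_k=M_k^{-1}(\mu_k-b_ke),\quad \gamma_k=\mu_k^{\rm T}d_k.$$

Then $e^{\rm T}g_k=1$, $e^{\rm T}d_k=g_k^{\rm T}M_kd_k=0$, $g_k^{\rm T}M_kg_k=a_k$ and $d_k^{\rm T}M_kd_k=\gamma_k$. Also, $\gamma_k+b_k^2/a_k=\mu_k^{\rm T}M_k^{-1}\mu_k\le1$.

We further assume $\gamma_k<1$, which excludes a riskless profit at zero cost. Both assumptions hold if $\Gamma_k\succ0$, and they also allow a riskless asset.

Any feasible $y$ can be written as $wg_k+\zeta d_k+y'$ with $e^{\rm T}y'=d_k^{\rm T}M_ky'=0$. This is the decomposition of Hansen and Richard [4]. It gives $\mu_k^{\rm T}y'=0$, so the first two moments of $y^{\rm T}\xi_k$ are

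$$\left(b_kw+\gamma_k\zeta,\ \ a_kw^2+\gamma_k\zeta^2+y'^{\rm T}M_ky'\right). \tag{3.2}$$

Starting from $(\bar a_{K+1},\bar b_{K+1},\bar\gamma_{K+1})=(1,1,0)$, define

$$\bar a_k=a_k\bar a_{k+1},\qquad \bar b_k=b_k\bar b_{k+1},\qquad \bar\gamma_k=\bar\gamma_{k+1}+\gamma_k\bar b_{k+1}^2/\bar a_{k+1}.$$

Induction gives $\bar\gamma_k+\bar b_k^2/\bar a_k\le1$ and $1-\bar\gamma_k\ge(1-\gamma_k)(1-\bar\gamma_{k+1})>0$.

The mean-variance policy of Li and Ng [7] with *target* $z$ invests the current wealth $w_{k-1}$ as

$$y_k=w_{k-1}\,g_k+z\,\frac{\bar b_{k+1}}{\bar a_{k+1}}\,d_k. \tag{3.3}$$

By (3.2), its terminal wealth has moments $(\bar b_1w+\bar\gamma_1z,\ \bar a_1w^2+\bar\gamma_1z^2)$ under every admissible distribution, where $w$ is the initial wealth.

**Theorem 3.1.** *Suppose that $\ell$ satisfies Assumption 2.2 and that $F$ is quasi-convex. Then, for every $K$ and $w$,*

$$V_1(w)=\inf_{z\in\Re}\ \hat\ell\left(\bar b_1w+\bar\gamma_1z,\ \bar a_1w^2+\bar\gamma_1z^2\right). \tag{3.4}$$

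*If $z$ attains the infimum, then the policy (3.3) guarantees the optimal value.*

We need one intermediate step. Fix a triple $(a,b,\gamma)$ with $a>0$, $\gamma\ge0$ and $\gamma+b^2/a\le1$. Define

$$\Lambda_z\nu=(b\nu_1+\gamma z,\ a\nu_2+\gamma z^2),\qquad U(\nu)=\inf_z\hat\ell(\Lambda_z\nu),\qquad V(w)=U(w,w^2).$$

The Cauchy–Schwarz inequality shows that $\Lambda_z$ maps $\mathcal M$ into itself. For $q(x)=A(x-z)^2+B$ with $A>0$, put

$$Tq(w)=A\left[aw^2-2bzw+(1-\gamma)z^2\right]+B.$$

Direct expansion, followed by Lemma 2.1(a), gives

$$\hat q(\Lambda_\zeta\nu)=\widehat{Tq}(\nu)+A\gamma(\zeta-z)^2,\qquad U=\inf_{q\in\mathcal Q(\ell)}\widehat{Tq}. \tag{3.5}$$

In particular, $\hat V\le U$. In $\hat V$ the target is chosen after the current wealth is observed, whereas in $U$ it is chosen beforehand. Under quasi-convexity, the observation has no value in the worst case.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, $\hat V=U$ on $\mathcal M$.*

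The lemma is proved in Appendix A.

*Proof of Theorem 3.1.* Let $U_k$ and $\bar T_k$ correspond to $(\bar a_k,\bar b_k,\bar\gamma_k)$, and let $T_k$ correspond to $(a_k,b_k,\gamma_k)$. The quadratic $\bar T_{k+1}q$ has leading coefficient $A\bar a_{k+1}$ and vertex $z\bar b_{k+1}/\bar a_{k+1}$. Substitution gives $T_k\bar T_{k+1}=\bar T_k$.

We show by backward induction that $V_k(w)=U_k(w,w^2)$. This is trivial for $k=K+1$. By the projection property, $y^{\rm T}\xi_k$ can have any distribution with moments (3.2); see [15] or [3, Lemma 2.4], whose proof also applies to singular $\Gamma_k$. Lemma 3.2, the monotonicity of $U_{k+1}$ in $\nu_2$, and (3.5) now give

$$V_k(w)=\inf_\zeta U_{k+1}(b_kw+\gamma_k\zeta,\ a_kw^2+\gamma_k\zeta^2)=\inf_{q\in\mathcal Q(\ell)}T_k\bar T_{k+1}q(w)=U_k(w,w^2).$$

The last assertion follows from the terminal moments of (3.3). □

### 3.2 Portfolio Selection with LPM of Any Order

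Denote

$$\delta=1-\bar\gamma_1,\qquad D=r-\frac{\bar b_1w}{\delta},\qquad S=\Big(\bar a_1-\frac{\bar b_1^2}{\delta}\Big)w^2\ge0,\qquad \Delta=\sqrt{D^2+m(2-m)S/\delta}.$$

**Theorem 3.3.** *Consider (3.1) with $\ell=\ell_m$ and any number of stages.*

*(a) If $0<m<2$, then (3.3) is optimal with target $z^*=r+\frac{(1-m)D+\Delta}{m}$, and*

$$V_1(w)=\frac{\delta(D+\Delta)}2\left(\frac{(1-m)D+\Delta}{2-m}\right)^{m-1}.$$

*The right side is read as $0$ when $D=S=0$.*

*(b) If $m=0$ and $D<0$, then $V_1(w)=\delta S/(\delta D^2+S)$, with optimal target $z^*=r-D-S/(\delta D)$. If $m=0$ and $D\ge0$, then $V_1(w)=\delta$, and this value is approached as $z\to\infty$.*

*(c) If $m=2$, then $V_1(w)=\delta D_+^2+S$, with optimal target $z^*=r+(-D)_+$.*

*Proof.* Let $m<2$. Insert (2.1) into (3.4) and use (3.5). With $x=z-r$, this gives

$$V_1(w)=\inf_{x>0}\ \kappa_mx^{m-2}\left[\delta(x+D)^2+S\right]. \tag{3.6}$$

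The policy with target $r+x$ guarantees the expression under the infimum.

For $m=0$, this expression is a quadratic in $1/x$, and (b) follows. For $0<m<2$, its derivative has the sign of

$$mx^2+2(m-1)Dx-(2-m)(D^2+S/\delta).$$

Unless $D=S=0$, the only positive root is $x_m=((1-m)D+\Delta)/m$, and it is the minimizer. At this root the bracket in (3.6) equals $2\delta x_m(x_m+D)/(2-m)$, which gives (a). If $D=S=0$, the target $r$ produces terminal wealth $r$ surely. This settles that case in both (a) and (c).

For the remaining case of (c), the majorants $(z-x)^2$ with $z\ge r$ give the upper bound and the target. For the lower bound, Young's inequality gives $\ell_m\le\frac m2\ell_2+1-\frac m2$, and the recursion (3.1) preserves this inequality. By (3.6), the value for order $m$ is at least $\kappa_mx_m^{m-2}(\delta D_+^2+S)$. As $m\uparrow2$, we have $\kappa_m\to1$ while $x_m$ stays bounded, so the lower bound follows. □

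**Remark 3.4.** The numbers $r-D$ and $S$ are the mean and variance of the minimum-variance terminal wealth. Theorem 2.5 of [3] is the case $K=1$, $w=1$, $m\in\{0,1,2\}$. Part (c) is the case treated in Theorem 3.1 of [3].

## 4 Robust Portfolio Selection with S-Shaped Value Functions

We place the reference point at 0; a shift changes none of the arguments. Call a continuous function $v$ with $v(0)=0$ *regular S-shaped* if:

- it is $C^2$ away from 0, with $v'>0$ and $v'(+\infty)=0$;
- $v''\ge0$ on $(-\infty,0)$, while $v''$ is negative and strictly increasing on $(0,\infty)$;
- either $v'(0-)=\infty$ or $v'(0-)>v'(0+)$.

This class includes (1.1). The disutility $\ell=-v$ satisfies Assumption 2.2, and the worst-case expected value is $-F$. For a set $X$ of portfolios, let

$$\sigma^*(s)=\inf\{\sqrt{x^{\rm T}\Gamma x}\mid x\in X,\ x^{\rm T}\mu=s\}.$$

**Theorem 4.1.** *Let $v$ be regular S-shaped and $\ell=-v$. The following are equivalent.*

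*(a) $F$ is quasi-convex.*

*(b) Whenever $q\in\mathcal Q(\ell)$, with leading coefficient $A$, touches $\ell$ at two points $x_-<x_+$,*

$$\sum_{x\in\{x_-,x_+\}}\frac1{v'(x)}\left(\sqrt{\frac{2A}{2A+v''(x)}}-1\right)\ge0. \tag{4.1}$$

*(c) For every $\mu$, every $\Gamma\succ0$ and every convex $X$, the function $-F(s,\sigma^*(s))$ is quasi-concave on the interval of attainable means.*

*These conditions imply:*

*(d) The reduction (3.4) holds for every horizon, market and initial wealth.*

*If $v(-x)/v(x)\to-\infty$ as $x\to\infty$, then (d) is equivalent to (a)–(c). In that case, if (a) fails, the left side of (3.4) is strictly smaller than the right side in some two-stage market.*

The proof is in Appendix B. The conjecture in [3] is that (1.1) satisfies (c). We test it together with the exponential value function of Köbberling and Wakker [6]:

$$v(x)=\begin{cases}(1-e^{-\alpha x})/\alpha,&x\ge0,\\ \lambda(e^{\beta x}-1)/\beta,&x<0,\end{cases}\qquad \alpha,\beta>0,\quad\lambda>1. \tag{4.2}$$

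**Corollary 4.2.** *For (1.1), conditions (a)–(c) fail for all admissible parameters, and (d) fails whenever $\alpha<\beta$. For (4.2), conditions (a)–(c) hold if and only if $\alpha\ge\beta$.*

*Proof.* We use the following facts from Appendix B. On $\{t>0\}$, $F$ is $C^2$ with $F_s<0$. Each such $(s,t)$ has a worst-case distribution on the two contact points $x_-<0<x_+$ of some $q\in\mathcal Q(\ell)$. Put $u_\pm=v'(x_\pm)/(2A)=z-x_\pm$, so that $u_--u_+=x_+-x_-$.

*Power function, $\alpha=\beta$.* Here $F$ is homogeneous of degree $\alpha$. Let $F(\theta,1)=0$. The level curve $s=\varphi(t)$ of level $-1$ satisfies $F(\varphi(t)/t,1)=-t^{-\alpha}$. Hence

$$\varphi(t)-\theta t\sim t^{1-\alpha}/|F_s(\theta,1)|\qquad(t\to\infty).$$

A convex function cannot be both $o(t)$ and unbounded above as $t\to\infty$. So $\varphi$ is not convex, and (a) fails.

*Power function, $\alpha<\beta$.* Take $s=0$, so that $|x_-|x_+=t^2$, and let $t\downarrow0$. Put $\rho=x_+/|x_-|$ and $R=u_-/u_+>1$. Since

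$$R=(\lambda\beta/\alpha)\,t^{\beta-\alpha}\rho^{1-(\alpha+\beta)/2},$$

we must have $\rho\to\infty$. Tangency to a quadratic at both points gives

$$v(x_+)-v(x_-)=\tfrac12(x_+-x_-)\big(v'(x_-)+v'(x_+)\big),$$

that is, $\rho/\alpha+R/\beta=(1+\rho)(1+R)/2$. Therefore $R\to p:=2/\alpha-1$, and

$$\frac{v''(x_-)}{2A}=\frac{(1-\beta)u_-}{|x_-|}\to\infty,\qquad \frac{v''(x_+)}{2A}=-\frac{(1-\alpha)u_+}{x_+}\to-\frac1{p+1}.$$

The sum in (4.1), multiplied by $v'(x_-)$, tends to $\sqrt{p(p+1)}-(p+1)<0$. Thus (b) fails. Since $v(-x)/v(x)\to-\infty$, so does (d).

*Exponential function.* The sum in (4.1), multiplied by $2A$, is

$$\frac{(1+\beta u_-)^{-1/2}-1}{u_-}+\frac{(1-\alpha u_+)^{-1/2}-1}{u_+}.$$

Since $(1+y)^{-1/2}\ge1-y/2$, this is at least $(\alpha-\beta)/2$, which proves sufficiency.

For necessity, take $s=0$ and $t\downarrow0$. We have $q'(0)\in[-\lambda,0]$ and $q(0)=F(0,t)-At^2$. If $A$ stayed bounded along a sequence, a limit of the quadratics would be a smooth majorant touching $\ell$ at 0. This is impossible because $v'(0-)>v'(0+)$. Thus $A\to\infty$ and $u_\pm\to0$, so the displayed sum tends to $(\alpha-\beta)/2$. □

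For (1.1), the failure of quasi-concavity leads to computational hardness.

**Theorem 4.3.** *Fix rational parameters in (1.1). Given rational $\mu$ and $\Gamma\succ0$, a polytope $X\subseteq\{x\mid e^{\rm T}x=1\}$ defined by rational inequalities, and a tolerance written in binary, it is NP-hard to compute*

$$\max_{x\in X}\ \inf_{\xi\sim(\mu,\Gamma)}\mathsf E[v(x^{\rm T}\xi)]$$

*within that tolerance.*

*Proof.* We adapt a construction of Pardalos and Vavasis [14] and Matsui [11]. Take a subset sum instance with positive integers $h_1,\dots,h_n$ and an integer target $0\le H\le\sum_i h_i$. Consider the polytope

$$\sum_ih_ip_i=H,\qquad 0\le p_i\le1,\qquad \max\{0,p_i+p_j-1\}\le p_{ij}\le1\quad(i<j),$$

and the linear functions

$$Z=\sum_i9^ip_i,\qquad Y=\sum_i9^{2i}p_i+2\sum_{i<j}9^{i+j}p_{ij}.$$

Both lie in $[0,N]$, where $N=9^{2n+2}$. With $f_j=\min\{p_j,1-p_j\}$, we have $p_j(1-p_j)\ge f_j/2$ and $p_ip_j-p_{ij}\le f_j$. Hence

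$$Y-Z^2\ge\sum_j9^{2j}f_j\left(\tfrac12-\tfrac28\right)\ge\sum_jf_j.$$

If the instance is solvable, then $\min(Y-Z^2)=0$. Otherwise, rounding the $p_j$ shows that $\sum_j h_jf_j\ge1$, so $Y-Z^2\ge g:=1/\sum_j h_j$ throughout the polytope.

By Corollary 4.2 and Appendix B, there is a fixed rational point $(s_0,t_0)$, with $t_0>0$, whose level curve $s=\varphi(t)$ has $\varphi''(t_0)=-2k<0$. The implicit function argument there shows that $F$ is $C^\infty$ nearby. As a maximum over two-point distributions, $F$ is semialgebraic over the rationals. Thus $c=F(s_0,t_0)$, $\varphi'(t_0)$ and $k$ are fixed algebraic numbers, computable in time polynomial in the number of bits required.

Set

$$t=t_0+\epsilon Z,\qquad s=s_0+\varphi'(t_0)\epsilon Z-k\epsilon^2Y.$$

Taylor's formula gives

$$\varphi(t)-s=k\epsilon^2(Y-Z^2)+O(\epsilon^3N^3).$$

Near $(s_0,t_0)$, the difference $F(s,t)-c$ equals $\varphi(t)-s$ times a factor lying between two positive constants. Take $\epsilon=\epsilon_0g/N^3$, with $\epsilon_0$ a sufficiently small fixed rational. Then, for a fixed $C>0$, solvable instances have $\min F\le c+Cg\epsilon^2$, and the others have $\min F\ge c+2Cg\epsilon^2$.

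Append a slack coordinate to $(p_i,p_{ij})$ so that the resulting vector $x$ sums to 1. Then $s=\mu^{\rm T}x$ and $t=\sigma^{\rm T}x>0$ for suitable vectors $\mu,\sigma$. Take $\Gamma=\sigma\sigma^{\rm T}+\epsilon'I$, and round $\mu$ to a rational vector. Since $F$ is locally Lipschitz, polynomially many bits in $\epsilon'>0$ and $\mu$ keep the change in the objective below a tenth of the gap. The gap itself has polynomial bit length, which completes the reduction. □

**Remark 4.4.** Theorem 4.3 does not exclude algorithms that are polynomial in the reciprocal of the tolerance. Nor does it affect Proposition 4.4 of [3], which imposes an extra condition on the frontier. We have not decided whether (d) holds for (1.1) with $\alpha=\beta$.

## A Proof of Lemma 3.2

**Step 1: Preliminary reductions.** If $\nu=(s,s^2+t^2)$, then the variance associated with $\Lambda_z\nu$ is

$$at^2+\left[as^2+\gamma z^2-(bs+\gamma z)^2\right]. \tag{A.1}$$

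The bracket is a positive semidefinite quadratic form. So $\Lambda_z$ maps the interior of $\mathcal M$ into itself, and the resulting standard deviation is a seminorm in $(s,t,z)$.

If $\ell$ is bounded below, so is $U$. In the other case of Assumption 2.2,

$$|F(s,t)-F(s',t')|\le C(1+|s-s'|+|t-t'|).$$

Then $|\hat\ell(\Lambda_z\nu)-\hat\ell(\Lambda_z0)|\le C(1+\sqrt{\nu_2})$, uniformly in $z$. Either $U\equiv-\infty$, in which case there is nothing to prove, or $U$ is finite and $V(w)\ge-C(1+|w|)$.

By (3.5), $U$ is concave, upper semicontinuous and nondecreasing in $\nu_2$. For every $\epsilon>0$, a majorant $\epsilon x^2+C_\epsilon$ of $\ell$ gives $V(w)\le\epsilon aw^2+C_\epsilon$. Hence $V$ is moderate.

We must show $\hat V(\nu)\ge U(\nu)$. If $b=0$, then $U$ depends only on $\nu_2$, and the distribution on $\pm\sqrt{\nu_2}$ with mean $\nu_1$ suffices. So let $b\ne0$.

If $U(\nu)=V(\nu_1)$, apply Lemma 2.1(a) to $V$. Otherwise, the function $\tau\mapsto U(\nu_1,\tau)$ is continuous, so $U(\nu)$ is a limit of strictly smaller values at interior points below $\nu$. Since $\hat V$ is nondecreasing in $\nu_2$, it is enough to treat those points. We may therefore assume that $\nu$ is interior and

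$$U(\nu)<U(\nu_1,\tau)\quad\text{for some }\tau>\nu_2. \tag{A.2}$$

**Step 2: An optimal quadratic exists.** Choose $q_j\in\mathcal Q(\ell)$ with $\widehat{Tq_j}(\nu)\to U(\nu)$. These affine functions dominate $U$, which is bounded near $\nu$. Hence their coefficients

$$aA_j,\qquad -2bA_jz_j,\qquad (1-\gamma)A_jz_j^2+B_j$$

converge along a subsequence. By (A.2), the first limit is positive. As $b\ne0$, the $q_j$ converge to some $q\in\mathcal Q(\ell)$ with $\widehat{Tq}(\nu)=U(\nu)$.

Let $z$ be the vertex of $q$, and let $\mathcal C=\{\hat\ell=\hat q\}$. From

$$U(\nu)\le\hat\ell(\Lambda_z\nu)\le\hat q(\Lambda_z\nu)=U(\nu)$$

we get $\Lambda_z\nu\in\mathcal C$.

**Step 3: A candidate worst-case distribution.** The map $\Lambda_z$ is an affine bijection of $\Re^2$. By Lemma 2.1(b), the set $\mathcal N=\mathcal M\cap\Lambda_z^{-1}\mathcal C$ is compact and convex, and it contains $\nu$.

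Suppose an extreme point of $\mathcal N$ were interior to $\mathcal M$. It would then be extreme in $\Lambda_z^{-1}\mathcal C$, so its image would be an extreme point of $\mathcal C$ interior to $\mathcal M$. This contradicts Lemma 2.1(b). Therefore $\nu$ is a finite convex combination $\sum_i\pi_i(w_i,w_i^2)$ with $\Lambda_z(w_i,w_i^2)\in\mathcal C$.

It remains to prove $V(w_i)=Tq(w_i)$, since then

$$\hat V(\nu)\ge\sum_i\pi_iV(w_i)=\widehat{Tq}(\nu)=U(\nu).$$

**Step 4: The same target is optimal at each $w_i$.** Work in the $(s,t)$-plane, with $O=(z,0)$. We have $F(P)\le A\|P-O\|^2+B$, with equality at the points corresponding to $\mathcal C$. We claim that every such contact point $P$ satisfies

$$F(P')\ge F(P)\quad\text{whenever }\langle P'-P,\ P-O\rangle\ge0. \tag{A.3}$$

First let $P\ne O$, and let the inner product be positive. For small $\epsilon>0$, the point $P''=P-\epsilon(P'-P)$ is closer to $O$ than $P$ is, so $F(P'')<F(P)$. Since $P$ lies between $P''$ and $P'$, quasi-convexity gives $F(P')\ge F(P)$. Upper semicontinuity extends this to the closed half-plane.

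Now let $P=O$, so that $q$ touches $\ell$ at $z$. Because $\mathcal C$ contains an interior point of $\mathcal M$, $q$ also touches $\ell$ at some $x\ne z$. Giving $x$ mass $\epsilon$ and $z$ mass $1-\epsilon$ produces the contact point

$$P_\epsilon=O+\left(\epsilon(x-z),\ \sqrt{\epsilon(1-\epsilon)}\,|x-z|\right).$$

If $P'$ has a positive second coordinate, then $\langle P'-P_\epsilon,P_\epsilon-O\rangle>0$ for small $\epsilon$. Hence $F(P')\ge F(P_\epsilon)\ge F(O)$. Evenness and upper semicontinuity extend this to all $P'$, proving (A.3).

Finally, let $(s(\zeta),t(\zeta))$ be the mean and standard deviation associated with $\Lambda_\zeta(w_i,w_i^2)$. By (A.1), the set

$$\{(s(\zeta),t)\mid \zeta\in\Re,\ t\ge t(\zeta)\}$$

is convex. By (3.5), its nearest point to $O$ is the contact point $P=(s(z),t(z))$. The whole set therefore satisfies the inner product condition in (A.3). Thus $V(w_i)=F(P)=Tq(w_i)$. □

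## B Proof of Theorem 4.1

**Step 1: Contact points and level curves.** No quadratic majorant touches $\ell$ at 0, since that would require $v'(0-)\le-q'(0)\le v'(0+)$.

For $q\in\mathcal Q(\ell)$ we have $(q-\ell)''=2A+v''$. This is positive on $(-\infty,0)$ and strictly increasing on $(0,\infty)$. So $q-\ell$ has at most one local minimum on each half-line, and $2A+v''>0$ at such a minimum.

Any affine majorant of $\ell$ is constant, because $\ell\ge0$ on $(-\infty,0)$ and $v'(+\infty)=0$. Also $F<\sup\ell$, by Chebyshev's inequality and the strict monotonicity of $\ell$. A supporting function of $\hat\ell$ at an interior point therefore has $A>0$. By Lemma 2.1(b), every $(s,t)$ with $t>0$ has a worst-case distribution on two contact points $x_-<0<x_+$.

Let $\pi_\pm>0$ be the masses of these points, and put

$$L=x_+-x_-,\qquad u_\pm=z-x_\pm=\frac{v'(x_\pm)}{2A}>0,\qquad \omega_\pm=\frac{2A}{2A+v''(x_\pm)}.$$

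Regard the four equations $q(x_\pm)=\ell(x_\pm)$ and $q'(x_\pm)=\ell'(x_\pm)$ as determining $x_\pm$ and the two lower coefficients of $q$, with $A$ as a parameter. The Jacobian is block triangular and nonsingular. We obtain a local $C^1$ family $q_A$, $x_\pm(A)$. These quadratics remain majorants: near $x_\pm$ by strict convexity of $q_A-\ell$, and elsewhere by continuity and growth. Differentiating the equations gives

$$\partial_Aq_A(x)=(x-x_-)(x-x_+),\qquad x_\pm'(A)=\mp\frac{L\omega_\pm}{2A}.$$

Let $G(s,t,A)=\hat q_A(s,s^2+t^2)$. At the given point,

$$G_A=(s-x_-)(s-x_+)+t^2=0,\qquad G_{AA}=\frac{L^2(\pi_-\omega_-+\pi_+\omega_+)}{2A}>0.$$

So $G_A=0$ defines a local $C^1$ function $A(s,t)$, and $F(s,t)=G(s,t,A(s,t))$ by Lemma 2.1(b). It follows that $F$ is $C^2$, with

$$\nabla F=2A\,(s-z,\ t),\qquad \nabla^2F=2A\,I-\frac{\nabla G_A\nabla G_A^{\rm T}}{G_{AA}}, \tag{B.1}$$

where gradients are taken in $(s,t)$. In particular, $F_s<0<F_t$.

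For fixed $t$, we have $F(s,t)\ge\ell(s)\to\sup\ell$ as $s\to-\infty$. For any $x_0$, we also have $\ell(x)\le\ell(x_0)+C(x_0+1-x)_+$, so $F(s,t)\to\inf\ell$ as $s\to\infty$. Thus each nontrivial sublevel set in $\{t\ge0\}$ has the form

$$\{F\le c\}=\{s\ge\varphi_c(t)\},$$

where $\varphi_c$ is continuous, strictly increasing, and $C^2$ for $t>0$.

**Step 2: (a) is equivalent to (b).** Condition (a) says that all $\varphi_c''\ge0$. The sign of $\varphi_c''$ is that of the quadratic form $\nabla^2F$ on the tangent vector $(t,z-s)$. Since $t^2=\pi_-\pi_+L^2$, formula (B.1) shows that this form equals

$$2A\left[\pi_-u_-^2+\pi_+u_+^2-\frac{\pi_-\pi_+(u_-+u_+)^2}{\pi_-\omega_-+\pi_+\omega_+}\right].$$

By the Cauchy–Schwarz inequality,

$$(\pi_-u_-^2+\pi_+u_+^2)(\pi_+\omega_++\pi_-\omega_-)\ge\pi_-\pi_+\left(u_-\sqrt{\omega_+}+u_+\sqrt{\omega_-}\right)^2,$$

with equality when $\pi_-u_-\sqrt{\omega_-}=\pi_+u_+\sqrt{\omega_+}$. Every choice of positive masses on $x_\pm$ gives some point $(s,t)$. So the form is nonnegative at all these points exactly when

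$$u_-\sqrt{\omega_+}+u_+\sqrt{\omega_-}\ge u_-+u_+.$$

This is (4.1).

**Step 3: (a) is equivalent to (c).** If (a) holds, then (c) follows because $\sigma^*$ is convex and $F$ is nondecreasing in $t\ge0$.

If (a) fails, there are two points $(s_i,t_i)$ on one level curve, with $t_i>0$ and $s_1\ne s_2$, such that $F$ is larger somewhere on the segment between them. Take two assets with these means and standard deviations, and let $X$ be the simplex. As their correlation tends to 1, the frontier tends to this segment. So (c) fails for some correlation below 1.

**Step 4: A frontier with two optimal points.** Theorem 3.1 shows that (a) implies (d). For the converse, suppose that $v(-x)/v(x)\to-\infty$ and that (a) fails.

Since $\varphi_c''<0$ is an open condition, we can choose $c\ne0$ with $\varphi_c$ not convex. Its inverse $\tau$, defined on $[s_0,\infty)$ with $s_0=\varphi_c(0)\ne0$, is increasing, unbounded and not concave. We need two further properties of $\tau$.

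First, $\tau(s)=o(s)$. Given $\theta>0$, put $\sigma=\theta+1$. The two-point distribution on $-t$ and $(\theta+1/\sigma)t$ with mean $\theta t$ has variance $t^2$. Using $v(\sigma t)\le\sigma v(t)$, we get

$$F(\theta t,t)\ge\frac{-v(-t)-\sigma^3v(t)}{1+\sigma^2}\to\infty\qquad(t\to\infty).$$

Hence $\varphi_c(t)>\theta t$ for large $t$.

Second, $\tau(s)/(s-s_0)\to\infty$ as $s\downarrow s_0$. Indeed, $\ell$ is $C^2$ near $s_0$, so some $q\in\mathcal Q(\ell)$ touches it there. Its vertex $z$ exceeds $s_0$, and $F\le c$ on the disc with center $(z,0)$ and radius $z-s_0$.

Choose $s_3>s_0$ where $\tau$ lies strictly below its least concave majorant. A supporting line of that majorant at $s_3$ has positive slope, since $\tau$ is unbounded. Write it as $(s-w_0)/\theta_0$. Its excess over $\tau$ tends to infinity, so it touches $\tau$ at points $s_1<s_3<s_2$; otherwise it could be tilted and lowered at $s_3$. The second property gives $s_1>s_0$.

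At $\theta=\theta_0$, the value at $s_3$ of

$$\psi(s)=s^2/\theta^2-\tau(s)^2$$

lies strictly above the chord of $\psi$ over $[s_1,s_2]$. Fix $\theta<\theta_0$ so close to $\theta_0$ that this remains true. Since $\psi$ is superlinear, a supporting line at $s_3$ of its greatest convex minorant touches $\psi$ at points $s_1'<s_3<s_2'$. Equivalently, for some $\bar s$ and $k$,

$$H(s):=(s-\bar s)^2/\theta^2+k\ge\tau(s)^2\qquad(s\ge s_0),$$

with equality at $s_1'$ and $s_2'$.

The strictly convex function $H(s)-(s-w_0)^2/\theta_0^2$ is nonpositive at $s_1'$ and $s_2'$, hence negative at $s_3$. It is nonnegative at $s_1$ and $s_2$, hence positive outside $[s_1,s_2]$. On that interval $H\ge\tau^2>0$. So $H>0$ everywhere, that is, $k>0$.

We have found a nondegenerate hyperbola $t=\sqrt{H(s)}$ on which $F\ge c$, with equality at two distinct points $P_1,P_2$.

**Step 5: The reduction fails.** Put $\delta=1/(1+\theta^2)$ and $w=1$. At stage 1, let there be one asset, with mean $\bar s$ and variance $k/\delta$. Denote its moments by $\nu$. At stage 2, take $\mu_2=(1,1+\theta)$ and $\Gamma_2={\rm diag}(0,1)$, which give the triple $(a,b,\gamma)=(\delta,\delta,1-\delta)$.

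Use $\Lambda$, $T$, $U$ and $V$ for this triple. Then $V_2=V$ by (3.2), and $Tq=\delta q+(1-\delta)B$. As $z$ varies, $\Lambda_z\nu$ traces the hyperbola of Step 4. The right side of (3.4) is therefore $U(\nu)=c$, and the left side is $\hat V(\nu)\le c$. As in Step 1 of Appendix A, $V$ is moderate.

Suppose that $\hat V(\nu)=c$. Let $q_i\in\mathcal Q(\ell)$ support $\hat\ell$ at the moments of $P_i$, with vertex $z_i$ and contact points $\bar x_i\pm\rho_i$. By (3.5), $\widehat{Tq_i}(\nu)=c$, and $P_i$ corresponds to $\Lambda_{z_i}\nu$. In particular, $q_1\ne q_2$.

Apply Lemma 2.1(b) to $V$ and $Tq_1$. It gives a finitely supported distribution with moments $\nu$ and expected value of $V$ equal to $c$. At each of its atoms, $V=Tq_1=Tq_2$. Its variance is positive, so it has two distinct atoms $w',w''$. At either atom $x$,

$$V(x)\le\hat\ell(\Lambda_{z_i}(x,x^2))\le Tq_i(x)=V(x).$$

So $\Lambda_{z_i}(x,x^2)$ lies on the segment $\{\hat\ell=\hat q_i\}$, along which the second moment minus $2\bar x_i$ times the first is constant. Hence $x^2-2\bar x_ix$ takes the same value at $w'$ and $w''$, and

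$$\bar x_1=\bar x_2=\bar x:=(w'+w'')/2.$$

Moreover, $Tq_1-Tq_2$ vanishes at $w'$ and $w''$, so $q_1-q_2$ takes equal values there. Thus $q_1'(\bar x)=q_2'(\bar x)$. By tangency,

$$v'(\bar x-\rho_i)+v'(\bar x+\rho_i)=-2q_i'(\bar x),\qquad \rho_i>|\bar x|.$$

The left side is strictly decreasing in $\rho_i$ on this range, because $v$ is convex on losses and strictly concave on gains. Hence $\rho_1=\rho_2$, and so $q_1=q_2$, a contradiction. Therefore $V_1(1)<c$, and (3.4) fails. □
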